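\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Risk}{\mathrm{R}}
\newcommand{\dt}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diver}{div}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{When is the cut posterior admissible?\\ A sharp threshold under local misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutting feedback protects a trusted module from modules that may be misspecified. Semi-modular inference restores some of the feedback in the hope of greater accuracy. We determine when this can be done with no increase in asymptotic risk. The setting is a smooth parametric system with one trusted module and any number of locally misspecified modules, and the competitors are all regular procedures. The detectable part of the misspecification is unrestricted, and the undetectable part may have any positive bound, or none. Suppose that feedback reduces the posterior variance of a target in $r$ directions, $k$ of which involve only trusted parameters. Under the logarithmic score, and under a broad class of kernel scores, the cut posterior for the target is admissible if and only if $k+r\le4$. The critical dimension is therefore three for trusted parameters and five for downstream parameters. In contrast, the cut posterior mean of downstream parameters is admissible under quadratic loss in every dimension. Above the threshold we give an explicit semi-modular posterior whose logarithmic risk is strictly below that of the cut posterior, and within a logarithmic term of that of the full posterior.
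\end{abstract}

\section{Introduction}

Large Bayesian models are often assembled from modules that are not equally believable. Under the usual, or full, posterior, an error in one module can spread to every parameter. The cut posterior prevents this by fitting the modules in order and passing uncertainty forwards only \citep{liu09,plummer15,jacob17}. Its large-sample behavior is described by \citet{pompe21}.

Cutting discards information, which is wasteful when the suspect modules are nearly right. A semi-modular posterior (SMP) lets some of that information back in; see \citet{carmona20}, \citet{nicholls22} and, for many modules, \citet{kock26}. This raises a basic question. Can feedback be admitted in a way that never does worse than cutting, whatever the misspecification, and sometimes does better?

\citet{frazier23} posed this question in a local misspecification framework. They pool the cut and full posteriors with a James--Stein weight, and argue that point estimates from the cut posterior are inadmissible. Their analysis follows work on combining an unbiased estimator with a possibly biased one \citep{green91,hansen16}; see also \citet{cheng19} and \citet{armstrong25}. However, their Lemma 2 exposes a feature that is absent from that work. The cut posterior is itself biased for the parameters of a suspect module, which we call \emph{downstream} parameters, and the data carry no information about this bias. Downstream parameters are often the ones of scientific interest. The usual shrinkage argument fails for them, as Section \ref{sec:example} shows.

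We make three contributions, all for smooth models of fixed dimension, local misspecification and regular procedures. First, we give a necessary and sufficient condition for admissibility of the cut posterior as a distribution, under the logarithmic score and a class of kernel scores. Among the directions in which feedback is informative about the target, count each trusted direction twice and each remaining direction once. If any undetectable bias is allowed, the cut posterior can be dominated exactly when the count reaches five. Second, above this threshold we construct an explicit dominating SMP for the logarithmic score, with an oracle inequality relative to the full posterior. It moves the cut posterior in response to conflict between the modules and also \emph{widens} it. Third, we show that moving alone is not enough. With at most two trusted directions, no regular point estimator improves on the cut posterior mean under quadratic loss. If the bias is unrestricted, no normal posterior that is at most as wide as the cut posterior improves on it under the logarithmic score.

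When only trusted directions are present, the threshold of three is essentially classical. See \citet{stein56} and \citet{brown71}, and for logarithmic loss \citet{komaki01}, \citet{george06} and \citet{brown08}. To our knowledge the remaining cases are new. Dimension five is known to be critical for a different problem, the estimation of loss \citep{johnstone88}, and admissibility up to dimension four also arises in a control problem \citep{olea26}. Variance expansion is known to improve plug-in predictive densities \citep{fourdrinier11}. Those densities are too narrow to begin with, whereas the cut posterior has the correct variance here. Our proofs use the method of \citet{blyth51} and the identity of \citet{stein81}. The new ingredients are a prior that ties the undetectable bias to the detectable conflict, and a perturbation that scales differently in the two kinds of direction.

Section 2 sets out the model, and Section 3 constructs the new SMP. Section 4 states the main results. Section 5 applies them to two examples, and Section 6 concludes. All proofs are in the Appendix.

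\section{Setup and the Cut Posterior}

\subsection{Setup}

We observe $n$ independent copies of $z=(z^{(1)},\dots,z^{(J)})$. The assumed model is
$$
f(z\mid\theta)=\prod_{j=1}^J f_j(z^{(j)}\mid z^{(1)},\dots,z^{(j-1)};\theta_1,\dots,\theta_j),\qquad \theta=(\theta_1,\dots,\theta_J)\in\R^d .
$$
Module 1 is trusted and the others are suspect. The cut posterior draws $\theta_1,\dots,\theta_J$ in turn. It draws $\theta_j$ from its posterior under the $j$th likelihood alone, with the earlier draws held fixed. The case $J=2$ is the system of \citet{plummer15}.

The target is $\psi=H\theta\in\R^p$, where $H$ has full row rank. For example, $\psi$ may be $\theta_1$, $\theta_2$ or all of $\theta$. We write $\overline\psi_\cut$ and $\overline\psi_\full$ for its two posterior means.

\subsubsection*{Motivating example: a biased mean with a downstream effect}

We add a downstream parameter to the biased mean example of \citet{liu09}. Let $\theta_1,\theta_2\in\R^{d_1}$ and $\varrho>0$, and assume that, independently,
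\begin{equation}\label{eq:ex}
z^{(1)}\sim\Nor(\theta_1,I),\qquad z'\sim\Nor(\theta_1,I/\varrho),\qquad z''\sim\Nor(\theta_1+\theta_2,I/\varrho).
\end{equation}
The second module is $z^{(2)}=(z',z'')$. Think of $z^{(1)}$ as reliable controls, $z'$ as external controls, and $z''$ as a treated group. The external controls are informative about the effect $\theta_2$, but only through feedback on $\theta_1$. A bias in $z'$ can be detected by comparison with $z^{(1)}$. A bias in $z''$ cannot be detected at all.

\subsection{Detectable and undetectable misspecification}

Fix $\theta_0$, let $\dot\ell$ be the score of $f$ at $\theta_0$, and let $\E_0$ denote expectation under $f(\cdot\mid\theta_0)$. The perturbations that leave the first module intact form the space
$$
\ZZ=\{\zeta:\ \E_0\zeta^2<\infty,\ \E_0(\zeta\mid z^{(1)})=0\}.
$$

\begin{assumption}[Local misspecification]\label{ass:local}
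The data have law $P_{n,h,\zeta}$ for some $h\in\R^d$ and $\zeta\in\ZZ$, and the true target is $\psi_n=H(\theta_0+h/\sqrt n)$. The law $P_{n,0,0}$ is the assumed model at $\theta_0$, and under it
$$
\log\frac{\mathrm dP_{n,h,\zeta}}{\mathrm dP_{n,0,0}}=\frac1{\sqrt n}\sum_{i=1}^n(h^\top\dot\ell+\zeta)(z_i)-\frac12\E_0(h^\top\dot\ell+\zeta)^2+o_p(1).
$$
\end{assumption}

For bounded $\zeta$ and smooth modules, this expansion is obtained by multiplying the suspect part of $f(z\mid\theta_0+h/\sqrt n)$ by $1+\zeta/\sqrt n$ and renormalizing. This is the type of perturbation used by \citet{frazier23}.

Let $V_\cut$ and $V_\full$ be the limits of $n$ times the two posterior covariance matrices of $\theta$. After a linear change of coordinates for $\psi$, we assume throughout that $HV_\cut H^\top=I$. Put
$$
W=H(V_\cut-V_\full)H^\top,\qquad \U=\{Hh:h_1=0\},
$$
and let $\Pi_0$ be the orthogonal projection onto $\U^\perp$. A combination $v^\top\psi$ depends on $\theta_1$ alone exactly when $v\in\U^\perp$. Define
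\begin{equation}\label{eq:ranks}
r=\rank W,\qquad k=\rank(\Pi_0W\Pi_0),\qquad l=r-k,\qquad \kappa=k+r=2k+l .
\end{equation}
These integers do not depend on the coordinates chosen for $\psi$. If $\psi$ is a function of $\theta_1$, then $k=r$. If it is a function of $\theta_2,\dots,\theta_J$, then $k=0$.

We describe any posterior for $\psi$ by the distribution $Q_n$ that it gives to $y=\sqrt n(\overline\psi_\cut-\psi)$. The true value of $y$ is $Y_n=\sqrt n(\overline\psi_\cut-\psi_n)$. Let $\Delta_n=\sqrt n(\overline\psi_\cut-\overline\psi_\full)$. In any dimension, $\Phi$ is the standard normal law and $\phi$ is its density.

\begin{lemma}\label{lem:limit}
Suppose Assumption \ref{ass:local} and the regularity conditions in Appendix \ref{app:reg} hold. Then $I-W$ is positive definite, and there is a $p\times r$ matrix $\Gamma$ with $\Gamma\Gamma^\top=W$ such that $(\Delta_n,Y_n)\Rightarrow(\Gamma D,Y)$, where
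\begin{equation}\label{eq:canon}
D=\mu+Z,\qquad Y=\beta+\Gamma Z+\xi,
\end{equation}
and $Z\sim\Nor(0,I_r)$ and $\xi\sim\Nor(0,I-W)$ are independent. Jointly with this convergence, the cut posterior tends to $\Phi$ and the full posterior to $\Nor(\Gamma D,I-W)$. The pair $(\mu,\beta)$ depends only on $\zeta$, and it ranges over all of $\R^r\times\U$.
\end{lemma}

\begin{remark}
The statistic $|D|^2$ is that of \citet{hausman78}, and $\mu$ is the misspecification that it detects. The vector $\beta$ is the bias of the cut posterior, in posterior standard deviations. It varies freely of $\mu$ and has no effect on the law of $D$.
\end{remark}

\section{Semi-Modular Inference}

\subsection{A widened semi-modular posterior}\label{sec:wsmp}

Suppose $\kappa\ge5$. With $^+$ denoting the Moore--Penrose inverse and $\|\cdot\|$ the operator norm, let
$$
A_0=(\Pi_0W\Pi_0)^+,\qquad A_1=W^+-W^+WA_0WW^+,\qquad \lambda=\|A_0+A_1\| .
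$$
Both matrices are positive semi-definite. They split the Hausman statistic into a trusted part $u=\Delta_n^\top A_0\Delta_n$ and a remainder $v=\Delta_n^\top A_1\Delta_n$. Set
$$
N=1+u+v^2,\qquad s=\frac12\int_v^\infty\frac{\mathrm dt}{1+u+t^2},\qquad
a=\frac{\kappa-4}{2\lambda^2(\kappa+2)},\qquad \gamma=\frac{a(\kappa-4)}8 .
$$
The \emph{widened SMP} (W-SMP) is
\begin{equation}\label{eq:wsmp}
Q_n=(1-\omega)\,\Nor(\widehat y,\Sigma)+\omega\,Q_{n,\full},
\end{equation}
where $Q_{n,\full}$ is the full posterior and
$$
\Sigma=(I-asA_1)^{-1},\qquad \widehat y=\frac aN\,\Sigma(A_0+A_1)\Delta_n,\qquad \omega=\frac{\gamma}{\gamma+N}.
$$
Like the SMP of \citet{frazier23}, this is a linear pool with the full posterior. The difference is that its first component is a shifted and widened version of the cut posterior. As the conflict grows, the shift, the widening and the weight $\omega$ all vanish.

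The matrices may be replaced by consistent estimates without changing the limit of \eqref{eq:wsmp}. When $k$ and $r$ are known, such estimates follow from the two posterior covariance matrices by truncating spectral decompositions at the known ranks.

\subsection{Example: why shrinkage alone fails}\label{sec:example}

Consider \eqref{eq:ex} with squared error loss for $\theta$ in its original coordinates. Let the means of $z'$ and $z''$ be biased by $b'/\sqrt n$ and $b''/\sqrt n$. The scaled error of the cut posterior mean has asymptotic mean $(0,b'')$. The scaled difference between the cut and full posterior means tends to $(\Delta_1,-\Delta_1)$, where $\Delta_1$ is spherical normal with mean proportional to $b'$.

Pool the two posteriors with a weight of the form $\omega=\min\{1,\gamma'/|\Delta_1|^2\}$, $\gamma'>0$. The asymptotic risk of the pooled mean, minus that of the cut mean, is
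$$
2\,b''^\top\E(\omega\Delta_1)+\text{terms that do not depend on }b''.
$$
If $b'\ne0$ then $\E(\omega\Delta_1)\neq0$, so the difference is unbounded above. The same holds for posterior expected loss, since the spread of the posterior does not depend on $b''$.

For $d_1\ge5$ this example meets the trace condition in Theorem 1(i) of the arXiv version of \citet{frazier23}. That statement therefore needs a further restriction, such as an asymptotically unbiased cut posterior. The linear term above is the one omitted where Stein's lemma is applied in its proof.

The W-SMP is designed to remove this term. Its widening factor $s$ depends on the conflict, which is correlated with the error of the cut posterior. This creates a second term that is linear in the bias, and $s$ is chosen so that the two cancel exactly.

\section{Posterior Accuracy and Admissibility}

Posterior expected quadratic loss is always reduced by collapsing a posterior to its mean. To compare posteriors as distributions we therefore use proper scoring rules \citep{gneiting07}, with smaller scores preferred.

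\begin{assumption}[Score]\label{ass:score}
The score $S$ is one of the following.

(a) The logarithmic score $S(Q,y)=-\log q(y)$, where $q$ is the upper Lebesgue derivative of $Q$. This is a version of the density of the absolutely continuous part of $Q$.

(b) A kernel score $S(Q,y)=\iint\K\dt Q\dt Q-2\int\K(y,\cdot)\dt Q$. Here $\K$ is bounded, continuous and symmetric, each $\K(y,\cdot)$ vanishes at infinity, and $\iint\K\dt\sigma\dt\sigma>0$ for every nonzero finite signed measure $\sigma$.
\end{assumption}

Part (b) covers the Gaussian and Mat\'ern kernels.

A \emph{procedure} is any sequence of data-dependent distributions for $\psi$. It is \emph{regular} if, under every $P_{n,h,\zeta}$, the pair $(Q_n,Y_n)$ converges in law to a limit $(Q,Y)$ whose law does not depend on $h$. Probability measures carry the weak topology here. The asymptotic risk of a regular procedure is
$$
\Risk(\zeta)=\E S(Q,Y),
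$$
taken to be $+\infty$ if the expectation is undefined. The procedure is \emph{equivalent to the cut posterior} if $Q_n\to\Phi$ in probability under every $P_{n,h,\zeta}$.

Regularity has its usual role. It excludes shrinkage towards the point $\theta_0$, which has nothing to do with feedback. It places no restriction on the shape of a posterior. The cut posterior, the full posterior, and pools whose weight is a continuous function of $\Delta_n$ are all regular.

For $\delta\in(0,\infty]$, let $\ZZ_\delta=\{\zeta\in\ZZ:|\beta|\le\delta\}$. This bounds the undetectable bias and leaves $\mu$ free.

\subsection{The threshold}

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:local} and \ref{ass:score} and the regularity conditions in Appendix \ref{app:reg} hold, and let $\delta\in(0,\infty]$.

\noindent(i) If $k+r\le4$, then every regular procedure with $\Risk(\zeta)\le\Risk_\cut(\zeta)$ for all $\zeta\in\ZZ_\delta$ is equivalent to the cut posterior.

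\noindent(ii) If $k+r\ge5$, then some regular procedure has $\Risk(\zeta)<\Risk_\cut(\zeta)$ for all $\zeta\in\ZZ$.

\noindent Hence the cut posterior is admissible over $\ZZ_\delta$, among regular procedures, if and only if $k+r\le4$.
\end{theorem}

\begin{remark}
The smallest inadmissible cases are $(k,l)=(3,0)$, $(2,1)$, $(1,3)$ and $(0,5)$. The answer does not depend on $\delta$. An arbitrarily small undetectable bias raises the critical dimension for downstream parameters from three to five, and an unlimited bias raises it no further.
\end{remark}

\begin{remark}
The true value of a parameter in a misspecified module is open to dispute, and it need not be the pseudo-true value \citep{andrews26}. For a downstream target, part (ii) does not require this dispute to be settled. In that case $\U=\R^p$, so the improvement holds whichever value of $\psi$ on the local scale is declared to be the truth.
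\end{remark}

\begin{remark}
The following heuristic explains the weights in $2k+l$. A shift of size $t$ in a trusted direction costs about $t^2$. In any other direction it also costs $t\beta$. Widening by $s$ earns back $s\beta^2/2$ at a price of about $s^2$. The worst case over $\beta$ is then of order $t^2/s+s^2$, which is at best $t^{4/3}$. The benefit of a shift is its divergence. Costs and benefits of size $1/N$ therefore balance over distances $N^{1/2}$ in trusted directions and $N^{1/4}$ in the others. The resulting region has volume $N^{(2k+l)/4}$, and the threshold is reached when this volume grows faster than $N$.
\end{remark}

\subsection{The risk of semi-modular posteriors}

For the logarithmic score, the procedure in Theorem \ref{thm:main}(ii) can be taken to be the W-SMP.

\begin{theorem}\label{thm:wsmp}
Suppose Assumption \ref{ass:local} and the regularity conditions in Appendix \ref{app:reg} hold, and that $k+r\ge5$. Then the W-SMP is regular. Under the logarithmic score, for every $\zeta\in\ZZ$,
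\begin{align}
\Risk_{\mathrm W}(\zeta)&\le\Risk_\cut(\zeta)-\gamma\,\E(1/N),\label{eq:dom}\\
\Risk_{\mathrm W}(\zeta)&\le\Risk_\full(\zeta)+2\log\{11\lambda(1+r+|\mu|^2)\},\label{eq:oracle}
\end{align}
where $N$ is evaluated at the limit $\Gamma D$ of $\Delta_n$.
\end{theorem}

Under correct specification the cut posterior loses $-\frac12\log\det(I-W)$ to the full posterior. This grows at least linearly in $r$ if the nonzero eigenvalues of $W$ stay away from zero. If $\lambda$ also stays bounded, the W-SMP recovers all but $O(\log r)$ of that loss while still dominating the cut posterior.

The last result concerns point estimates and the familiar forms of SMP. We treat a point estimator as a procedure for which $Q_n$ is a point mass.

\begin{theorem}\label{thm:need}
Suppose Assumption \ref{ass:local} and the regularity conditions in Appendix \ref{app:reg} hold.

\noindent(i) Let $\delta\in(0,\infty]$. Under any positive definite quadratic loss for $\psi$, the cut posterior mean is admissible over $\ZZ_\delta$, among regular estimators, if and only if $k\le2$.

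\noindent(ii) Under the logarithmic score, let a regular procedure satisfy $\Risk\le\Risk_\cut$ on all of $\ZZ$. It is equivalent to the cut posterior in each of the following cases:

(a) $k\le2$, and its limit $Q$ is almost surely normal with covariance at most $I$;

(b) $l\ge1$, and it is a linear pool of the cut and full posteriors, with any data-dependent weight.
\end{theorem}

\begin{remark}
In a Gaussian linear two-module system, the tempered SMP of \citet{carmona20} has the form in (a) for every value of its influence parameter. The SMP of \citet{frazier23} has the form in (b). So when $k\le2$ and $k+r\ge5$, the cut posterior is inadmissible under the logarithmic score, but no regular tuning of either family dominates it over $\ZZ$.
\end{remark}

\section{Additional Examples}

\subsection{The biased mean model}

In \eqref{eq:ex}, let $\psi$ consist of $\theta_{1,i}$ for $i\in A$ and $\theta_{2,i}$ for $i\in B$. Since
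$$
V_\cut-V_\full=\frac{\varrho}{1+\varrho}\begin{pmatrix}I&-I\\-I&I\end{pmatrix},
$$
we have $k=|A|$ and $r=|A\cup B|$. Theorems \ref{thm:main} and \ref{thm:need} give the following conditions for inadmissibility.
\begin{center}
\begin{tabular}{lcc}
\hline
Target & Cut posterior & Cut posterior mean\\
\hline
$\theta_1$, or $(\theta_1,\theta_2)$ & $d_1\ge3$ & $d_1\ge3$\\
$\theta_2$ & $d_1\ge5$ & never\\
$(\theta_{1,A},\theta_{2,B})$ & $|A|+|A\cup B|\ge5$ & $|A|\ge3$\\
\hline
\end{tabular}
\end{center}
For the target $\theta_2$ we have $W=\{\varrho/(1+\varrho)\}^2I$. Take $\varrho=10$ and $d_1=100$. When the model is correct, the logarithmic risk of the cut posterior exceeds that of the full posterior by about $87.6$. By \eqref{eq:oracle}, the excess for the W-SMP is less than $14.5$.

\subsection{HPV prevalence and cancer incidence}

In the example of \citet{plummer15}, $\theta_1$ holds 13 prevalences, and $\theta_2$ holds the intercept and slope of a Poisson regression on them. Let the sample sizes and follow-up times grow in proportion. Suppose that the slope is nonzero, that the prevalences are not all equal, and that the regression is only locally misspecified.

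The second module has 13 means and fits two parameters of its own, so feedback on $\theta_1$ has rank 11. The cut posterior for the prevalences is therefore inadmissible. For $\theta_2$ we have $k=0$ and $r\le2$, so its cut posterior is admissible. It remains admissible if one prevalence is added to the target, because then $k\le1$ and $r\le3$.

\section{Discussion}

Under local misspecification, two ranks decide whether feedback can be restored at no cost. For up to four downstream parameters it cannot. A regular SMP that improves on the cut posterior under one misspecification must then do worse under another. Above the threshold a uniform improvement exists, although it may require a posterior that is not an interpolation between the cut and full posteriors.

The admissibility results rely on $\mu$ being unbounded, and none of the results concerns gross misspecification or the coverage of credible sets. Near the threshold, the gain guaranteed by \eqref{eq:dom} is small. The constants in the W-SMP are not optimized, and we do not claim that it is itself admissible. Finding the largest uniform improvement in small dimensions remains open.

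\appendix
\numberwithin{lemma}{section}
\numberwithin{assumption}{section}
\section{Regularity Conditions and Proofs}

\subsection{Regularity conditions}\label{app:reg}

Write the score of module $j$ at $\theta_0$ as $G_j^\top e_j$, where the entries of $e_j$ form an orthonormal basis, under $\E_0$, for the span of the entries of that score. Then $G_j$ has full row rank. Stack the $e_j$ into $e$ and the $G_j$ into $G$, so that $\dot\ell=G^\top e$. Let $G_{jj}$ be the block of $G_j$ that corresponds to $\theta_j$, and put
$$
G_\circ=\mathrm{diag}(G_{11},\dots,G_{JJ}),\qquad B=(G_\circ^\top G)^{-1}G_\circ^\top,\qquad X_n=n^{-1/2}\sum_{i=1}^n e(z_i).
$$

\begin{assumption}\label{ass:reg}
(i) The score of each module is square integrable and has conditional mean zero given the data of the earlier modules. Each $G_{jj}$ has full column rank.

(ii) Under $P_{n,0,0}$, the cut and full posteriors of $\sqrt n(\theta-\theta_0)$ differ by $o_p(1)$, in total variation and in their first two moments, from $\Nor(BX_n,BB^\top)$ and $\Nor\{G^+X_n,(G^\top G)^{-1}\}$ respectively.
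\end{assumption}

Part (ii) is the Bernstein--von Mises property at a correctly specified model. For two modules, conditions for the total variation statement are given by \citet{pompe21}. It holds exactly for Gaussian linear modules with known variances and flat priors, such as \eqref{eq:ex}. By contiguity, it extends to every $P_{n,h,\zeta}$.

Part (i) gives $\E_0ee^\top=I$. It also makes the block triangular matrix $G_\circ^\top G$ invertible, so $B$ is well defined and $BG=I$. The matrix $G_{11}$ is square and invertible, and the first block of $Bx$ is $G_{11}^{-1}x_1$. With $P=I-GG^+$, we have $B=BP+G^+$ and $V_\cut-V_\full=BPB^\top$.

\subsection{Preliminary results}

In the experiment \eqref{eq:canon}, a \emph{rule} is a random probability measure $Q$ whose conditional law given $(D,Y)$ depends only on $D$, and not on $(\mu,\beta)$. A nonrandomized rule that is continuous in $D$ gives a regular procedure with the same risk when it is evaluated at $\Gamma^+\Delta_n$. The first lemma is a converse.

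\begin{lemma}\label{lem:rep}
For every regular procedure there is a rule with the following property. For each $(\mu,\beta)\in\R^r\times\U$, there is a $\zeta\in\ZZ$ with these values of $(\mu,\beta)$ under which the limit of $(Q_n,Y_n)$ has the law that the rule gives to $(Q,Y)$.
\end{lemma}

Let $K=\Gamma^\top\U^\perp$ and $L=K^\perp\subseteq\R^r$. They have dimensions $k$ and $l$, and $\Gamma L\subseteq\U$. Rotate $\R^r$ so that they are coordinate subspaces, with embedding matrices $E_K$ and $E_L$, and write $x=(x_K,x_L)$. Define
$$
\Lambda=(\Lambda_K,\Lambda_L),\qquad\Lambda_K=A_0\Gamma E_K,\qquad\Lambda_L=(\Gamma^+)^\top E_L .
$$
The matrix $\Gamma^\top A_0\Gamma$ is the orthogonal projection onto $K$, and $\Gamma^+=\Gamma^\top W^+$. It follows that
\begin{equation}\label{eq:Lambda}
\Lambda^\top\Gamma=I_r,\qquad\Lambda_K^\top\beta=0\ \ (\beta\in\U),\qquad\Lambda_K\Lambda_K^\top=A_0,\qquad\Lambda_L\Lambda_L^\top=A_1 .
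\end{equation}
If $r\ge1$ then $\lambda=\|\Lambda\|^2\ge1$, because $\|\Gamma\|<1$. When $\Delta_n=\Gamma x$, the quantities in Section \ref{sec:wsmp} are $u=|x_K|^2$, $v=|x_L|^2$ and $(A_0+A_1)\Delta_n=\Lambda x$.

For $\nu\ge1$, define
$$
N(x)=\nu+|x_K|^2+|x_L|^4,\qquad s(x)=\frac12\int_0^\infty\frac{\mathrm dt}{\nu+|x_K|^2+(|x_L|^2+t)^2}.
$$
We take $\nu=1$ except when treating kernel scores. The denominator of the integrand lies between $N+t^2$ and $(\sqrt N+t)^2$. This and differentiation give
\begin{equation}\label{eq:s}
\tfrac12N^{-1/2}\le s\le N^{-1/2},\qquad\nabla_Ls=-x_L/N .
\end{equation}
Below, $c$ and $C$ are positive constants that do not depend on $\nu$, $\mu$ or $\beta$, and $\triangle$ is the Laplacian. We have $|\nabla^iN|\le CN^{1-i/4}$ for $i\ge1$. In particular $N^{1/4}$ is Lipschitz and at least one, so
\begin{equation}\label{eq:ratio}
C^{-1}(1+|t|)^{-4}\le N(x+t)/N(x)\le C(1+|t|)^4 .
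\end{equation}

The next lemma contains the cancellation of the bias.

\begin{lemma}\label{lem:id}
Let
$$
F(y,x)=\frac{x^\top\Lambda^\top y}{N(x)}+\frac{s(x)}2\,(y^\top A_1y-\tr A_1).
$$
For all $(\mu,\beta)\in\R^r\times\U$,
$$
\E F(Y,D)=\E\Big\{\frac{\kappa-4}{2N(D)}+\frac{2\nu}{N(D)^2}+\frac{s(D)}2\,\beta^\top A_1\beta\Big\}.
$$
\end{lemma}

The following lemma supplies the priors for the admissibility proof.

\begin{lemma}\label{lem:prior}
Let $r\ge1$ and $2k+l\le4$. There are positive integrable functions $\pi_j$ on $\R^r$ and maps $b_j:\R^r\to L$ such that $\pi_j\to1$ pointwise, $\sup|b_j|\to0$, $\int\pi_j|\nabla_K\log\pi_j|^2\to0$, and
$$
\mathcal E_j:=\iint p_j(x,t)\log\frac{p_j(x,t)}{\pi_j(x)\phi(t)}\dt x\dt t\to0,
$$
where $p_j(x,t)=\pi_j(x-t)\,\phi\{t-b_j(x-t)\}$.
\end{lemma}

The last lemma is needed only for kernel scores. Call a function $\chi$ on $\R^p$ \emph{flat} if it is orthogonal in $L^2(\Phi)$ to all polynomials of degree at most two. Write $\overline\chi(\beta)=\int\chi(\beta+y)\phi(y)\dt y$, which equals $\E\chi(Y)$. Then $\chi$ is flat exactly when $\overline\chi$ and its first two derivatives vanish at zero. Put $\tau=N(\mu)^{-1/4}$.

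\begin{lemma}\label{lem:cov}
Let $w$ be smooth with $|\nabla^iw|\le CN^{-1/2-i/4}$ for $0\le i\le3$. Let $\chi$ be a bounded measurable function $\chi_\circ$ plus a polynomial of degree at most two.

(a) If $\chi=\chi_\circ$, then $|\mathrm{Cov}\{w(D),\chi(Y)\}|\le C\|\chi_\circ\|_\infty\tau^3$.

(b) If $\chi$ is flat, then $|\overline\chi(\beta)|\le C\|\chi_\circ\|_\infty|\beta|^3$ and
$$
|\mathrm{Cov}\{w(D),\chi(Y)\}|\le C\|\chi_\circ\|_\infty\,\tau^3(\tau^2+|\beta|^2).
$$
\end{lemma}

\subsection{Proofs of main results}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Let $\eta=\E_0(e\zeta)$. By Le Cam's third lemma, $X_n\Rightarrow X=Gh+\eta+\varepsilon$ with $\varepsilon$ standard normal. Assumption \ref{ass:reg} then gives
$$
\Delta_n\Rightarrow HBPX,\qquad Y_n\Rightarrow H(BX-h)=HB\eta+HBP\varepsilon+HG^+\varepsilon .
$$
Since $W=(HBP)(HBP)^\top$, the range of $PB^\top H^\top$ has dimension $r$. Let the columns of $O$ be an orthonormal basis for it, and put $\Gamma=HBO$. Then $HBP=\Gamma O^\top$ and $O^\top G=0$. This gives \eqref{eq:canon} with
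$$
D=O^\top X,\qquad\mu=O^\top\eta,\qquad\beta=HB\eta,\qquad\xi=HG^+\varepsilon .
$$
The vector $\xi$ is independent of $P\varepsilon$, and its covariance $HV_\full H^\top=I-W$ is positive definite. The limits of the two posteriors follow from Assumption \ref{ass:reg}(ii).

Every $\zeta\in\ZZ$ has $\eta_1=0$, and every $\eta$ with $\eta_1=0$ arises from $\zeta=\eta^\top e\in\ZZ$. The map $\eta\mapsto(P\eta,B\eta)$ is injective because $BG=I$. By dimension, it is a bijection onto $\mathrm{range}(P)\times\R^d$. Also, $\eta_1=0$ if and only if $(B\eta)_1=0$. Hence $\beta\in\U$ always, and every $(\mu,\beta)\in\R^r\times\U$ is attained by some $\zeta=\eta^\top e\in\ZZ$ with $P\eta=O\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Consider a rule with $\E S(Q,Y)\le\E S(\Phi,Y)$ for all $\mu$ and all $\beta\in\U$ with $|\beta|\le\delta$. We show that $Q=\Phi$ almost surely. By Lemma \ref{lem:rep}, this gives $Q_n\to\Phi$ in probability under some $P_{n,h,\zeta}$, and so under all of them by contiguity. If $r=0$, take $\beta=0$ and use strict propriety of $S$. So let $r\ge1$.

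Let $d_S(P',Q)=\int\{S(Q,y)-S(P',y)\}\,P'(\mathrm dy)$. For the laws $P'$ used below, this is $\KL(P'\|Q)$ for the logarithmic score, and $\iint\K\,\mathrm d(P'-Q)\,\mathrm d(P'-Q)$ for a kernel score. By Pinsker's inequality, in both cases there is a metric $\rho$ with
\begin{equation}\label{eq:metric}
\rho(P',Q)^2\le d_S(P',Q)\le C\,\KL(P'\|Q).
\end{equation}
One may take $\rho$ to be total variation distance in the first case and $d_S^{1/2}$ in the second.

Take $\pi_j$ and $b_j$ from Lemma \ref{lem:prior}. Give $w\in\R^r$ the finite measure $\pi_j(w)\dt w$, and set
$$
\mu=w+b_j(w),\qquad\beta=\Gamma b_j(w).
$$
Then $\beta\in\U$, and $|\beta|\le\delta$ for large $j$. With $T=b_j(w)+Z$, we have $D=w+T$ and $Y=\Gamma T+\xi$, and $(D,T)$ has density $p_j$.

Let $m_j$ be the marginal density of $D$, and let $P_{j,x}$ be the law of $Y$ given $D=x$. If $(D,T)$ had density $\pi_j(x)\phi(t)$ instead, then $\Gamma T+\xi$ would have law $\Phi$ given $D$. The two joint densities have the same total mass. The chain rule and the data processing inequality therefore give
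$$
\int m_j(x)\,\KL(P_{j,x}\|\Phi)\dt x\le\mathcal E_j .
$$

Now integrate the assumed risk inequality over $w$. Fubini's theorem applies. A kernel score is bounded. For the logarithmic score, the conditional density of $Y$ given $(w,D,Q)$ is bounded, so $\E\log^+q(Y)\le\E q(Y)\le C$, and $\E S(\Phi,Y)$ is bounded in $w$. Since $Q$ and $Y$ are independent given $D$, we obtain
$$
\int m_j(x)\,\E\{d_S(P_{j,x},Q)\mid D=x\}\dt x\le\int m_j(x)\,d_S(P_{j,x},\Phi)\dt x\le C\mathcal E_j .
$$
By \eqref{eq:metric} and the triangle inequality,
$$
\int m_j(x)\,\E\{\rho(Q,\Phi)^2\mid D=x\}\dt x\le4C\mathcal E_j\to0 .
$$
Fatou's lemma gives $\liminf_jm_j(x)\ge1$ for every $x$. A second application shows that $\E\{\rho(Q,\Phi)^2\mid D=x\}=0$ for almost every $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wsmp}]
By \eqref{eq:s}, $\|asA_1\|\le a\lambda\le1/2$, so $\Sigma$ is well defined. Lemma \ref{lem:limit} and continuity show that the W-SMP is regular. Its limit has density
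$$
q(y)=(1-\omega)\,\phi(y)\exp\{aF(y,D)-A(D)\}+\omega\,q_\full(y),
$$
where the logarithm of the normalizing constant is
$$
A(x)=\frac{a^2}{2N^2}\,x^\top\Lambda^\top(I-asA_1)^{-1}\Lambda x-\frac12\{\log\det(I-asA_1)+as\tr A_1\}.
$$
We have $|x|^2\le N$ and $s^2\le1/N$, and $A_1$ has rank $l$. Also $-\log(1-t)-t\le t^2$ on $[0,1/2]$. Hence
$$
A\le\frac{a^2\lambda}N+\frac{la^2\lambda^2}{2N}\le\frac{a^2\lambda^2(\kappa+2)}{2N}=\frac{2\gamma}N .
$$
Lemma \ref{lem:id} gives $a\,\E F(Y,D)\ge4\gamma\,\E(1/N)$, and $\log(1-\omega)\ge-\gamma/N$. Dropping the second component of $q$, we get
$$
\Risk_\cut-\Risk_{\mathrm W}=\E\log\frac{q(Y)}{\phi(Y)}\ge(4\gamma-2\gamma-\gamma)\,\E(1/N),
$$
which is \eqref{eq:dom}.

Dropping the first component instead gives $\Risk_{\mathrm W}\le\Risk_\full+\E\log(1+N/\gamma)$. Since $\kappa\ge5$,
$$
\gamma=\frac{(\kappa-4)^2}{16\lambda^2(\kappa+2)}\ge\frac1{112\lambda^2}.
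$$
Also $1\le N\le(1+|D|^2)^2$. Thus $1+N/\gamma\le\{11\lambda(1+|D|^2)\}^2$, and \eqref{eq:oracle} follows from Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Theorem \ref{thm:wsmp} covers the logarithmic score, so let $S$ be a kernel score. We construct a continuous rule, which depends on $\K$, $\Gamma$ and $\U$.

\emph{Step 1: the available perturbations.} For bounded measurable $g$ with $\int g\phi=0$, let $\K g(y)=\int\K(y,y')g(y')\phi(y')\dt y'$. These functions lie in $C_0(\R^p)$, and they are dense there. Indeed, suppose a finite signed measure $\sigma$ annihilates them. Then $\int\K(y,\cdot)\,\sigma(\mathrm dy)$ is constant and vanishes at infinity, so it is zero, and hence $\sigma=0$.

The space $\mathcal R$ of functions $\K g+\text{constant}$ is therefore dense in $C_0(\R^p)+\R$. A continuous linear map into a finite-dimensional space has the same range on a dense subspace as on the whole space. So members of $\mathcal R$ can be given arbitrary $\Phi$-moments of order at most two. They can also approximate any element of $C_0(\R^p)+\R$ uniformly while matching those moments exactly.

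\emph{Step 2: a polynomial perturbation with slack.} Let $\tau=N(\mu)^{-1/4}\le\nu^{-1/4}$. The functions $w_0=s$ and $w_i=x_i/N$, $1\le i\le r$, satisfy the bounds in Lemma \ref{lem:cov}. For $s$, this holds because the $i$th derivative of its integrand is at most $C(N+t^2)^{-1-i/4}$. By \eqref{eq:s} and \eqref{eq:ratio},
$$
c\tau^2\le\E s(D)\le C\tau^2,\qquad c\tau^4\le\E\{1/N(D)\}\le C\tau^4 .
$$
Gaussian integration by parts gives
$$
\E\{s(D)(|Y|^2-p)\}=\E\{s|\beta|^2+2\beta^\top\Gamma\nabla s+\tr(\Gamma^\top\Gamma\nabla^2s)\}\ge c\tau^2|\beta|^2-C\tau^4 .
$$
Lemma \ref{lem:id} gives $\E F\ge c\tau^4$. Adding a small multiple of $s(x)(|y|^2-p)$ to $F$, we obtain $F_0(y,x)=\sum_{i=0}^rw_i(x)P_i(y)$ with
$$
\E F_0(Y,D)\ge c_0\tau^2(\tau^2+|\beta|^2).
$$
The $P_i$ are polynomials of degree at most two with $\Phi$-mean zero. Neither they nor $c_0>0$ depend on $\nu$.

\emph{Step 3: a bounded perturbation.} Choose $\chi_i\in\mathcal R$ such that $\chi_i-P_i$ is flat, and put $F_1=\sum_iw_i\chi_i$. Lemma \ref{lem:cov}(b) and boundedness of the $\chi_i$ give a constant $C_1$ with
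$$
\E F_1\ge(c_0-C_1|\beta|-C_1\tau)\,\tau^2(\tau^2+|\beta|^2),\qquad|\E F_1|\le C_1\tau^2 .
$$
Let $\delta_0=\min\{1,c_0/(4C_1)\}$. To handle $|\beta|>\delta_0$, choose $c_1,c_2$ so that
$$
\chi_*(y)=1-c_1e^{-|y|^2/6}+c_2e^{-|y|^2/2}\quad\text{has}\quad\overline\chi_*(\beta)=(1-e^{-|\beta|^2/8})^2 .
$$
This function is flat. Choose $M>0$, independent of $\nu$, such that $M\,\overline\chi_*(\beta)\,\E s(D)\ge(C_1+2)\tau^2$ whenever $|\beta|>\delta_0$.

For $\epsilon\in(0,1)$, choose a flat $\chi\in\mathcal R$ with $\|\chi-M\chi_*\|_\infty\le\epsilon$. By Lemma \ref{lem:cov}(b),
$$
\overline\chi(\beta)\ge M\overline\chi_*(\beta)-C\epsilon\min(1,|\beta|^3).
$$
Put $F_2(y,x)=F_1(y,x)+s(x)\chi(y)$. We apply Lemma \ref{lem:cov}(b) when $|\beta|\le\delta_0$ and Lemma \ref{lem:cov}(a) otherwise. For a constant $C_2$ that does not depend on $\epsilon$ or $\nu$,
$$
\E F_2\ge
\begin{cases}
(3c_0/4-C_2\epsilon-C_2\tau)\,\tau^2(\tau^2+|\beta|^2),&|\beta|\le\delta_0,\\
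(2-C_2\epsilon-C_2\tau)\,\tau^2,&|\beta|>\delta_0 .
\end{cases}
$$
Fix $\epsilon$ small and $\nu$ large. Then $\E F_2\ge c\tau^4$ on all of $\R^r\times\U$.

\emph{Step 4: the rule.} The functions $\chi_i$ and $\chi$ lie in $\mathcal R$ and have $\Phi$-mean zero. Hence $F_2(\cdot,x)=\K g_x-\int(\K g_x)\phi$, where $g_x$ is continuous in $x$, $\int g_x\phi=0$ and $\|g_x\|_\infty\le CN(x)^{-1/2}$. For small $t>0$, let $Q$ have density $\phi\,(1+tg_D)$. Expanding the score gives
$$
S(\Phi,y)-S(Q,y)=2tF_2(y,D)-t^2\int(\K g_D)\,g_D\,\phi .
$$
The expectation of this difference is at least $(2tc-Ct^2)\tau^4$. For small $t$ it is positive for all $(\mu,\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:need}]
By Lemma \ref{lem:rep} we may work with rules.

(i) A rule is now a point $\widehat y$, with loss $(Y-\widehat y)^\top\Upsilon(Y-\widehat y)$ for a positive definite $\Upsilon$. The cut posterior mean is $\widehat y=0$. If $k\ge3$, take $\widehat y=t\Upsilon^{-1}\Lambda_KD_K/(1+|D_K|^2)$. By \eqref{eq:Lambda} and Stein's identity, the risk falls by at least
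$$
\{2t(k-2)-Ct^2\}\,\E(1+|D_K|^2)^{-1},
$$
which is positive for small $t>0$.

If $k\le2$, take $\pi_j$ on $\R^k$ from Lemma \ref{lem:prior} with $l=0$, or $\pi_j=1$ if $k=0$. Fix a finite $\epsilon\in(0,\delta]$. Give $\mu$ the density
$$
\widetilde\pi_j(\mu)=\pi_j(\mu_K)\exp\{-\epsilon(1+|\mu_L|^2)^{1/2}\},
$$
and set $\beta=\Gamma E_L\nabla_L\log\widetilde\pi_j(\mu)$. Then $\beta\in\U$ and $|\beta|\le\delta$. Integration by parts gives $\E(Z\mid D)=-\E\{\nabla\log\widetilde\pi_j(\mu)\mid D\}$, and so
$$
\E(Y\mid D)=-\Gamma E_K\,\E\{\nabla\log\pi_j(\mu_K)\mid D\}.
$$
If $m_j$ is the marginal density of $D$, it follows that
$$
\int m_j(x)\,|\E(Y\mid D=x)|^2\dt x\le C\int\pi_j|\nabla\log\pi_j|^2\to0 .
$$
Integrating the risk inequality as in the proof of Theorem \ref{thm:main}(i), a rule that is no worse than $\widehat y=0$ has $\int m_j(x)\,\E(|\widehat y|^2\mid D=x)\dt x\to0$. Since $\liminf_jm_j>0$ pointwise, $\widehat y=0$ almost surely.

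(ii)(a) Let $Q=\Nor(\widehat y,\Sigma)$, where $\Sigma$ is nonsingular because the risk is finite. Put $f=\log(q/\phi)$ and $Y_0=Y-\beta$. For $v\in\U$, the random function $t\mapsto f(Y_0+tv)$ is a concave polynomial of degree at most two. Its values are integrable, so its coefficients are too. Its expectation is nonnegative on $\R$, and is therefore constant.

The quadratic coefficient then gives $\Sigma^{-1}v=v$ almost surely. The linear coefficient gives $\E(v^\top\widehat y)=0$ for all $\mu$, so $\E(v^\top\widehat y\mid D)=0$ by completeness. Thus $Q$ is the product of $\Nor(\widehat y_\U,I)$ on $\U$ and a law $Q_0$ on $\U^\perp$, where $\widehat y_\U=(I-\Pi_0)\widehat y$. The first factor has excess risk $\E|\widehat y_\U|^2/2\ge0$.

Hence $Q_0$ is no worse than $\Phi$ for $\Pi_0Y$. Fix $\mu_L=0$ and regard $D_L$ as randomization. Since $\Pi_0\Gamma E_L=0$, this is the experiment \eqref{eq:canon} with $(k,l)$ replaced by $(k,0)$. The proof of Theorem \ref{thm:main}(i) gives $Q_0=\Phi$, and then $\widehat y_\U=0$.

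(ii)(b) The limit has density $(1-\omega)\phi+\omega q_\full$, where $\omega$ is a function of $(Q,D)$. By Bayes' formula, $q_\full(y)/\phi(y)$ equals the $\Nor(\Gamma^\top y,I-\Gamma^\top\Gamma)$ density at $D$, divided by $\phi(D)$. It is at most $C\exp(|D|^2/2)$, and it tends to zero as $|\Gamma^\top y|\to\infty$.

Take $\beta=t\Gamma x$ with $0\ne x\in L$, and let $t\to\infty$. The reverse Fatou lemma gives
$$
0\le\limsup_{t\to\infty}\E\log\{q(Y)/\phi(Y)\}\le\E\log(1-\omega).
$$
So $\omega=0$ almost surely.
\end{proof}

\subsection{Proofs of preliminary results}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Under $P_{n,0,0}$ the sequence $(Q_n,X_n)$ is tight. Take a subsequential limit $(Q,X)$, and let $\mathcal L_x$ be the law of $Q$ given $X=x$. Let $\zeta=\eta^\top e$ with $\eta_1=0$. The limiting likelihood ratio in Assumption \ref{ass:local} is then a function of $X$. By Le Cam's third lemma \citep[Theorem 3.10.7]{vdvw96}, the limit under $P_{n,h,\zeta}$ is obtained by weighting the null limit by this ratio. So it has $X\sim\Nor(Gh+\eta,I)$ and the same kernel $\mathcal L_x$.

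For bounded continuous $g$, put $g^*(x)=\int g\dt\mathcal L_x$. By regularity, $\E g^*(Gh+\eta+\varepsilon)$ does not depend on $h$. Every vector can be written as $Gh+\eta$ with $\eta_1=0$, because $G_{11}$ is invertible. Completeness of the normal location family now gives $g^*(x+Gh)=g^*(x)$ for almost every $x$, for each $h$. By Fubini's theorem, applied to a countable determining class of functions $g$, we may take $\mathcal L_x$ to depend on $Px$ only.

Given $(\mu,\beta)$, choose $\eta$ with $P\eta=O\mu$ as in the proof of Lemma \ref{lem:limit}. Then $PX=OD+(P-OO^\top)\varepsilon$. The last term has a fixed law and is independent of $(D,Y)$. Averaging $\mathcal L$ over it gives the required rule.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:id}]
Let $T=\Lambda^\top Y$. By \eqref{eq:Lambda}, $\mathrm{Cov}(T,D)=I$ and $\E T=(0,b)$ with $b=\Lambda_L^\top\beta$. Also $Y^\top A_1Y=|T_L|^2$ and $\tr\mathrm{Cov}(T_L)=\tr A_1$. Gaussian integration by parts, applied once and twice respectively, gives
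\begin{align*}
\E(D^\top T/N)&=\E\{b^\top x_L/N+\diver(x/N)\}\big|_{x=D},\\
\E\{s\,(|T_L|^2-\tr A_1)\}&=\E\{s|b|^2+2b^\top\nabla_Ls+\triangle_Ls\}\big|_{x=D}.
\end{align*}
Add the first line to half the second. Since $\nabla_Ls=-x_L/N$, the terms linear in $b$ cancel. What remains is $s|b|^2/2=s\,\beta^\top A_1\beta/2$, plus
$$
\diver_K\frac{x_K}N+\frac12\diver_L\frac{x_L}N=\frac{2k+l}{2N}-\frac{2|x_K|^2+2|x_L|^4}{N^2}=\frac{\kappa-4}{2N}+\frac{2\nu}{N^2}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
Take $\nu=1$. For $t\ge1$, the set $\{N\le t\}$ has volume at most $Ct^{k/2+l/4}\le Ct$. Hence
\begin{equation}\label{eq:vol}
\int N^{-1-\epsilon}\le C/\epsilon\qquad(0<\epsilon\le1).
\end{equation}
For $\epsilon\in(0,1]$ and $R\ge1$, define
$$
V=-\epsilon\log N-2\log(1+N/R),\qquad\pi=e^V,\qquad b=(0,\nabla_LV),\qquad\alpha=\epsilon+\frac N{R+N}.
$$
Then $\pi$ is integrable, $\pi\le N^{-\epsilon}$ and $\alpha\le2$. The constants below do not depend on $\epsilon$ or $R$.

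The $i$th derivative of $V$ with respect to $N$ is at most $C\alpha N^{-i}$ in absolute value. The chain rule gives
\begin{equation}\label{eq:V}
|\nabla^iV|\le C\alpha N^{-i/4}\quad(1\le i\le5),\qquad|\nabla_KV|\le C\alpha N^{-1/2}.
\end{equation}
In particular, $\sup|b|\le C(\epsilon+R^{-1/4})$.

Substitute $w=x-t$ in the definition of $\mathcal E$. With $T=b(w)+Z$,
$$
\mathcal E=\int\pi(w)\Big[\tfrac12|b(w)|^2-\E\{V(w+T)-V(w)\}\Big]\dt w .
$$
Expand $V(w+T)$ to fourth order. By \eqref{eq:ratio}, $\alpha(w+t)\le C\alpha(w)(1+|t|)^4$. Together with \eqref{eq:ratio}, \eqref{eq:V} and boundedness of $b$, this shows that the expected remainder is $O(\alpha N^{-5/4})$. The terms of orders one to four have expectations
\begin{gather*}
|b|^2,\qquad\tfrac12\{\triangle V+b^\top(\nabla^2V)b\},\qquad\tfrac16\{3b^\top\nabla\triangle V+\nabla^3V[b,b,b]\},\\
\tfrac1{24}\{3\triangle^2V+6b^\top(\nabla^2\triangle V)b+\nabla^4V[b,b,b,b]\}.
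\end{gather*}
By \eqref{eq:V}, every summand that contains $b$, other than $|b|^2$, is $O(\alpha^2/N)$. Therefore
$$
\mathcal E=\int\pi\Big\{-\tfrac12|b|^2-\tfrac12\triangle V-\tfrac18\triangle^2V+O(\alpha^2N^{-1}+\alpha N^{-5/4})\Big\}.
$$
Since $\pi$ is integrable and the derivatives of $V$ are bounded, we may integrate by parts:
$$
-\int\pi\,\triangle V=\int\pi\,(|\nabla_KV|^2+|b|^2),\qquad-\int\pi\,\triangle^2V=\int\pi\,\nabla V^\top\nabla\triangle V .
$$
The terms in $|b|^2$ cancel. By \eqref{eq:V}, both $|\nabla_KV|^2$ and $\nabla V^\top\nabla\triangle V$ are $O(\alpha^2/N)$. Thus
$$
\mathcal E+\int\pi|\nabla_KV|^2\le C\int(\alpha^2N^{-1-\epsilon}+\alpha N^{-5/4}).
$$
As $R\to\infty$, $\alpha\to\epsilon$ pointwise. By \eqref{eq:vol} and dominated convergence, the right side tends to a limit of at most $C\epsilon$. Finally, $\mathcal E\ge0$, because it is a divergence between measures of equal mass. Take $\epsilon_j\to0$, and let $R_j\to\infty$ sufficiently fast.
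\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Let $\widetilde\chi(y)=\E\chi(y+\xi)$. Since $\xi$ is a nondegenerate normal vector, $\widetilde\chi$ is smooth and $|\nabla^3\widetilde\chi|\le C\|\chi_\circ\|_\infty$. In case (a), the same bound holds for $\nabla\widetilde\chi$.

Let $Z'$ be an independent copy of $Z$. Put $Z_t=tZ+(1-t^2)^{1/2}Z'$, $g(z)=\widetilde\chi(\beta+\Gamma z)$ and $I(t)=\E\{w(D)g(Z_t)\}$. The covariance in question is $I(1)-I(0)$. Gaussian integration by parts gives
$$
I^{(i)}(t)=\E\langle\nabla^iw(D),\nabla^ig(Z_t)\rangle\qquad(i\le3),
$$
and \eqref{eq:ratio} gives $\E|\nabla^iw(D)|\le C\tau^{2+i}$. The case $i=1$ proves (a).

If $\chi$ is flat, Taylor's theorem gives $|\nabla^i\overline\chi(\beta)|\le C\|\chi_\circ\|_\infty|\beta|^{3-i}$ for $0\le i\le2$. At $t=0$ the expectation above factorizes, so
$$
|I^{(i)}(0)|\le C\|\chi_\circ\|_\infty\tau^{2+i}|\beta|^{3-i}\qquad(i=1,2).
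$$
Also $|I'''(t)|\le C\|\chi_\circ\|_\infty\tau^5$. A Taylor expansion of $I$ at zero proves (b).
\end{proof}

\end{document}
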